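\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}
\newcommand{\err}{\operatorname{err}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\one}{\mathbf{1}}

\title{The Baum-Welch reaction network can amplify what Hidden Markov Models forget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
The forward and backward recursions of a positive Hidden Markov Model (HMM) forget perturbations. We ask whether the Baum-Welch reaction network of Singh, Wiuf, Behera and Gopalkrishnan does so too, when it is wired in the same way at each of the $L$ positions of the observed word. If the message species are wired as a complete graph with equal rates, the Expectation step settles in a time independent of $L$. For every other connected wiring on four or more hidden states, including the original ``flowers'', there is an open set of positive HMMs for which the backward pass amplifies exponentially on every long word, and the worst-case settling time is $\Theta(L)$. The amplification also obstructs learning. Suppose there are at least as many symbols as states, and sample a long word from almost any HMM in this set. With high probability, a maximum likelihood estimate is stable when the Maximization step runs at speed below $e^{-CL}$. At any speed between $e^{-cL}$ and $1$ it is unstable, for all but an exponentially small fraction of the rate constants within a small tolerance of their design values. For some rate constants the network has periodic solutions, which refutes the convergence conjecture of its authors.
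\end{abstract}

\section{Introduction}

A molecular device that interprets a long record of its surroundings must pass information through many stages, each of which will be disturbed. The device can be scaled up only if these disturbances remain under control as they travel. Since abstract reaction networks can be compiled into DNA~\cite{ssw}, it makes sense to settle this at the level of the network, before any molecules are chosen.

Hidden Markov Models (HMMs) look well suited to such devices. When their parameters are positive, the forward and backward recursions forget errors geometrically~\cite{baumpetrie,legland}. Singh, Wiuf, Behera and Gopalkrishnan~\cite{swbg} turned these recursions, and the rest of the Baum-Welch algorithm, into a reaction network. Each probability vector is stored in a \emph{flower}, a group of species which interconvert through one leader. They proved that positive equilibria are Baum-Welch fixed points, and that the Expectation (E) and Maximization (M) steps separately converge exponentially fast. They conjectured that the whole network converges to a Baum-Welch fixed point whenever a positive one exists. They also remarked that other connected graphs could replace the flower, and left the effect of this choice open.

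We ask: \textbf{does the network inherit the forgetting of the algorithm it implements?} Exponential convergence for each fixed length $L$ does not decide this, because a disturbance can die out at every position while growing as it moves along the word. The answer turns out to depend on the graph. Throughout, the graph and the design values of its rates are the same at all positions. Our results are as follows.
\begin{enumerate}
\item Theorem~\ref{thm:upper} shows that for positive HMMs the E step settles in time $O(L)$ for every connected wiring, and in time $O(1)$ for the complete graph with equal rates.
\item Theorem~\ref{thm:lower} shows that every other wiring needs time $\Omega(L)$ on some positive HMM, even from a start exponentially close to equilibrium. With four or more hidden states this holds on \emph{every} long word, for an open set of HMMs. These HMMs cycle almost deterministically through three classes of states and have weakly informative emissions.
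\item Proposition~\ref{prop:forward} shows that the two passes behave differently. On data drawn from the model, the linear response of the forward pass decays in mean square for every wiring.
\item Theorems~\ref{thm:stable} and~\ref{thm:unstable} concern the full network. For the complete graph with equal rates, a bounded separation of time scales makes a uniformly nondegenerate positive likelihood maximum stable. On the open sets above, stability requires a separation exponential in $L$, except for an exponentially small fraction of the rate constants near the design values.
\item Theorem~\ref{thm:typical} shows that this happens to maximum likelihood estimates on typical long samples, if there are at least as many symbols as states. It also gives periodic solutions for suitable rates. So the conjecture of~\cite{swbg} fails even for long words generated by a positive HMM.
\end{enumerate}

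\section{Hidden Markov Models and Baum-Welch Fixed Points}

Fix a set $H$ of $n\ge2$ hidden states and a finite set $V$ of at least two symbols. A \textbf{parameter} $\vartheta=(\theta,\psi)$ consists of a stochastic $H\times H$ transition matrix and a stochastic $H\times V$ emission matrix. It is \textbf{$\delta$-positive} if all its entries are at least $\delta>0$. As in~\cite{swbg}, the initial distribution $\pi$ is not learned. We take it to be uniform.

The log-likelihood of a word $v\in V^L$ is
\[
\ell(\vartheta)=\log\sum_{h_1,\dots,h_L}\pi_{h_1}\psi_{h_1v_1}\prod_{l=2}^L\theta_{h_{l-1}h_l}\psi_{h_lv_l}.
\]
For each entry $\vartheta_i$, the number $\vartheta_i\partial_i\ell$ is the posterior expected number of uses of that transition or emission. The E step of the Baum-Welch algorithm computes these counts, and the M step normalizes them row by row. Positive fixed points are therefore exactly the positive critical points of $\ell$ subject to the row sums.

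A positive fixed point is \textbf{$\iota$-regular} if $-\nabla^2\ell\succeq\iota L\,I$ on the directions that preserve row sums, where $\iota>0$. Such a point is a strict local maximum, and it attracts the Baum-Welch iteration~\cite{dlr}. Following~\cite{baumpetrie}, a \textbf{maximum likelihood estimate (MLE)} is a maximizer of $\ell$ over the $\delta$-positive parameters, for a fixed small $\delta$. Relabelling the hidden states turns one MLE into another.

\section{Chemical Baum-Welch Networks}

\subsection{Pools and Wirings}

A \textbf{pool} is a finite family of species $(X_i)_{i\in I}$ whose concentrations $x_i$ sum to $1$. A \textbf{wiring} is a symmetric family of rates $k_{ij}\ge0$, $i\ne j$, whose positive entries form a connected graph. The edges of this graph are called \textbf{petals}. The flowers of~\cite{swbg} are the wirings whose graph is a star. A wiring is \textbf{uniform} if all the $k_{ij}$ are equal, so that its graph is complete. A flower is uniform only if $|I|=2$.

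Each pool has a \textbf{target} $m=(m_i)$, whose entries are sums of monomials in the concentrations of other species. Every monomial of $m_j$ catalyzes $X_i\to X_j$ with rate constant $k_{ij}$. Mass-action kinetics gives
\begin{equation}\label{eq:pool}
\dot x_i=\sum_jk_{ij}(x_jm_i-x_im_j).
\end{equation}
For a constant positive target, the pool converges to $m/|m|$, where $|m|=\sum_im_i$.

\subsection{The Network}

The Baum-Welch reaction network has the following pools and targets.\footnote{For $\xi$ we follow the appendix of~\cite{swbg}, which agrees with the E step. The table of reactions there prints $\beta_{l+1,g}$ in place of $\beta_{l+1,h}$. We suppress the constant catalysts that encode the word.}
\[
\begin{array}{|l|l|l|}\hline
\text{Pool}&\text{Species indexed by}&\text{Target}\\\hline
\alpha_1&h\in H&\pi_h\psi_{hv_1}\\
\alpha_l\ (1<l\le L)&h\in H&\sum_g\alpha_{l-1,g}\theta_{gh}\psi_{hv_l}\\
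\beta_l\ (1\le l<L)&h\in H&\sum_g\theta_{hg}\psi_{gv_{l+1}}\beta_{l+1,g}\\
\gamma_l\ (1\le l\le L)&h\in H&\alpha_{lh}\beta_{lh}\\
\xi_l\ (1\le l<L)&(g,h)\in H^2&\alpha_{lg}\theta_{gh}\psi_{hv_{l+1}}\beta_{l+1,h}\\\hline
\theta_g\ (g\in H)&h\in H&\sum_l\xi_{lgh}\\
\psi_h\ (h\in H)&w\in V&\sum_{l:v_l=w}\gamma_{lh}\\\hline
\end{array}
\]
The concentrations $\beta_{Lh}=1/n$ are constant. We call the pools in the upper part \textbf{E pools} and the others \textbf{M pools}.

\begin{definition}
A \textbf{design} consists of one wiring $k$ for all $\alpha$ and $\beta$ pools, and one wiring for each of the types $\gamma,\xi,\theta,\psi$. It does not depend on $L$. To run it at \textbf{speed} $\kappa\in(0,1]$ is to multiply the rates of all M pools by $\kappa$. A \textbf{realization with tolerance} $\eta\le1/2$ further multiplies the rate of each petal of each pool by its own factor in $[1-\eta,1+\eta]$. Fractions of realizations are measured by volume in this box of factors.
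\end{definition}

For flowers, every realization at every speed is a permissible choice of rates in the sense of~\cite{swbg}. The M targets are sums over the whole word, so the M pools relax at a rate of order $\kappa L$.

If a positive parameter is held fixed, the E pools have a unique equilibrium, given by the normalized forward-backward values. We mark equilibrium values with a bar, and write $\err(t)$ for the largest value of $|x_i(t)-\bar x_i|$ over all E pools. A positive Baum-Welch fixed point, together with these values, is an equilibrium of the full network for all rates. We call it \textbf{stable} if all eigenvalues of the Jacobian, restricted to fixed pool totals, have negative real part. We call it \textbf{unstable} if some eigenvalue has positive real part.

The letters $c,C$ denote positive constants which may change from line to line. They never depend on $L$, the word, the speed or the particular realization. For $\delta$-positive parameters, the equilibrium concentrations and targets of the E pools lie in $[c,1]$. At a $\delta$-positive fixed point, the M targets lie in $[cL,L]$.

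\subsection{Linear Response}

Near a positive equilibrium put $x_i=\bar x_i(1+a_i)$ and $m_i=\bar m_i(1+r_i)$. Since $\bar x_j\bar m_i=\bar x_i\bar m_j$, equation~\eqref{eq:pool} linearizes to
\begin{equation}\label{eq:lin}
\dot a=K(r-a),\qquad (Kf)_i=\sum_jk_{ij}\bar m_j(f_i-f_j).
\end{equation}
We regard $a$ and $r$ as elements of $\mathbb C^I/\mathbb C\one$. The actual perturbation is the representative $[a]$ with mean zero under $\bar x$. On this quotient, $K$ is self-adjoint for the covariance under $\bar x$. It is positive definite, with quadratic form $\frac12\sum_{i,j}k_{ij}\bar x_i\bar m_j|f_i-f_j|^2$. An input $e^{st}r$ has the response $e^{st}Z(s)r$, where
\[
Z(s)=(s+K)^{-1}K.
\]
For $\Re s\ge0$, the operator $Z(s)$ does not increase $\Var_{\bar x}$.

With the parameter held fixed, the perturbations $b_l\in X:=\mathbb C^H/\mathbb C\one$ of the pools $\beta_l$ satisfy
\begin{equation}\label{eq:chain}
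\dot b_l=K_l(P_lb_{l+1}-b_l),\qquad (P_l)_{hg}=\theta_{hg}\psi_{gv_{l+1}}\bar\beta_{l+1,g}/\bar m_h .
\end{equation}
Thus position $l$ transmits a signal through $T_l(s)=Z_l(s)P_l$. The positive stochastic matrix $P_l$ contracts the range $\max_{g,h}|b_g-b_h|$, which is the forgetting of the algorithm. The factor $Z_l(s)$ contracts a variance. These are different norms, and the product can expand. For a uniform wiring, $Z_l(s)$ is a scalar and there is no conflict.

\section{Analysis and an Example}

We first hold the parameter fixed. The first theorem bounds the dependence on $L$ in the convergence theorem of~\cite{swbg}.

\begin{theorem}\label{thm:upper}
Fix a design and $\delta>0$. For every $\delta$-positive parameter held fixed, and every word, realization and initial state,
\[
\err(t)\le Me^{-ct}\err(0)\qquad\text{with } M=C^L.
\]
If $k$ is uniform and the tolerance is sufficiently small, this holds with $M=C$.
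\end{theorem}
The proof is in Appendix~\ref{app:forget}.

Let $\psi^\circ$ be the emission matrix with all entries $1/|V|$. For a parameter $(\theta^\circ,\psi^\circ)$ and any word, every $\bar\beta_l$ is the uniform distribution and $P_l=\theta^\circ$. At the design rates, $K_l$ equals $K^\circ$, the Laplacian of $k$ divided by $n|V|$.

\begin{definition}
A positive transition matrix $\theta^\circ$ is \textbf{amplifying} for $k$ if, for some $s_1$ with $\Re s_1>0$, the operator $T^\circ(s_1)=(s_1+K^\circ)^{-1}K^\circ\theta^\circ$ on $X$ has one simple eigenvalue of modulus greater than $1$, and all its other eigenvalues have modulus less than $1$.
\end{definition}

\begin{theorem}\label{thm:lower}
Fix a design in which $k$ is not uniform.
\begin{enumerate}
\item[(a)] If $n\ge4$, an amplifying matrix exists. For any amplifying $\theta^\circ$ there are a neighbourhood $U$ of $(\theta^\circ,\psi^\circ)$ and $\eta,\varepsilon,c>0$ with the following property. For all large $L$, every parameter in $U$ held fixed, every word in $V^L$ and every realization with tolerance $\eta$, some positive initial state has
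\[
\err(0)\le e^{-cL}\qquad\text{and}\qquad\err(t)\ge\varepsilon\ \text{ at some time }t\ge cL.
\]
\item[(b)] If $n=3$, the same conclusion holds for one positive parameter and the words $ww\cdots w$, for a symbol $w\in V$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:amplify}. Every wiring on two states is uniform, so Theorems~\ref{thm:upper} and~\ref{thm:lower} classify all designs. The settling time is bounded in $L$ for every positive HMM if and only if $k$ is uniform. Otherwise its worst case is $\Theta(L)$.

\begin{example}
Take a flower with equal rates, and choose the unit of time so that $K^\circ$ is the Laplacian of the star. Let the hidden chain move from the leader to one particular leaf, from there to a random other leaf, and then back to the leader. Restricting to functions that are constant on these three classes shows that the nonzero eigenvalues of $T^\circ(s)$ solve
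\[
(s+1)(s+n)\lambda^2+\bigl((n-1)s+n\bigr)\lambda+n=0 .
\]
For $n=10$ and $s=\mathrm i/2$, their moduli are about $1.044$ and $0.856$. All sufficiently close positive matrices are therefore amplifying. In the linearized network they magnify an oscillation by more than $10^{17}$ over a thousand positions.
\end{example}

Part (a) includes the words that the HMM itself generates. On such words the forward pass behaves quite differently. Its analogue of $P_l$ is the stochastic matrix $(P^\alpha_l)_{hg}=\bar\alpha_{l-1,g}\theta_{gh}/(\bar\alpha_{l-1}\theta)_h$.

\begin{proposition}\label{prop:forward}
Fix any realization of any design, a $\delta$-positive parameter, $a_1\in X$, and $s$ with $\Re s\ge0$. Draw the word from this HMM, and let $a_l=Z^\alpha_l(s)P^\alpha_la_{l-1}$ be the linear response of the forward pools. Then
\[
\mathbb E\Var_{\bar\alpha_l}(a_l)\le(1-n\delta)^{l-1}\,\mathbb E\Var_{\bar\alpha_1}(a_1).
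\]
\end{proposition}
The proof is in Appendix~\ref{app:forget}.

We now let all reactions run together. The parameter species are shared by all positions, so they carry the output of the backward pass back to its input. The next theorem says how slow an M step is slow enough.

\begin{theorem}\label{thm:stable}
Fix a design and $\delta,\iota>0$. In every realization, every $\delta$-positive $\iota$-regular fixed point is stable at all speeds $\kappa\le e^{-CL}$. If $k$ is uniform and the tolerance is sufficiently small, it is stable at all speeds $\kappa\le c/L$.
\end{theorem}

At speed $c/L$, the relaxation rates of the E pools and the M pools differ by a bounded factor. In an amplifying network, the exponential bound cannot be improved beyond the constant in the exponent.

\begin{theorem}\label{thm:unstable}
Fix a design and an amplifying matrix $\theta^\circ$. If the neighbourhood $U$ of $(\theta^\circ,\psi^\circ)$ and the tolerance $\eta>0$ are sufficiently small, there is $c>0$ such that the following holds for all large $L$. For every word in $V^L$, every Baum-Welch fixed point in $U$ and every speed $\kappa\in[e^{-cL},1]$, the fixed point is unstable in all but a fraction $e^{-cL}$ of the realizations.
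\end{theorem}
Both theorems are proved in Appendix~\ref{app:loop}. Our last theorem applies them to correctly specified data.

\begin{theorem}\label{thm:typical}
Let $|V|\ge n\ge4$, and fix a design in which $k$ is not uniform. There are $\delta,\eta>0$ and a nonempty open set $U$ of $\delta$-positive parameters with the following property. For almost every $\vartheta^0\in U$ there are $c,C>0$ such that, with probability tending to $1$ as $L\to\infty$, a word drawn from $\vartheta^0$ has an MLE $\hat\vartheta\in U$ which is a Baum-Welch fixed point, and:
\begin{enumerate}
\item[(a)] $\hat\vartheta$ is stable in every realization at all speeds $\kappa\le e^{-CL}$.
\item[(b)] At each speed $\kappa\in[e^{-cL},1]$, it is unstable in all but a fraction $e^{-cL}$ of the realizations with tolerance $\eta$.
\item[(c)] For some realization and speed, the network has a nonconstant periodic solution along which all pools are positive.
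\end{enumerate}
If $k$ is a flower with equal rates and $n\ge6$, then $U$ can be chosen so that (b) holds for all MLEs simultaneously. In those realizations, the initial states from which the network converges to an MLE form a null set.
\end{theorem}
The proof is in Appendix~\ref{app:typical}. For flowers, part (c) is a counterexample to the conjecture of~\cite{swbg}. The learned parameter itself oscillates along this solution, since otherwise Theorem~\ref{thm:upper} would make the solution constant.

\section{Related work}

The closest work is~\cite{swbg} and its journal version~\cite{wbsg}. The network, the description of its positive equilibria and the layer-by-layer proof of convergence are due to them. The general bound in Theorem~\ref{thm:upper} is a quantitative version of that proof. We know of no earlier lower bound on the settling time of this network, or analysis of the stability of its coupled equilibria as $L$ grows. Virinchi, Behera and Gopalkrishnan~\cite{vbg} have an EM network with a Lyapunov function, but for HMMs its size is exponential in $L$.

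Napp and Adams~\cite{napp} compile belief propagation into reactions, and Montes and Sergeant-Perthuis~\cite{montes} reduce these networks while preserving their fixed points. Fan, Gao, He and Chen~\cite{fan} bound the speed of chemical computations through the eigenvalues of the Jacobian. Neither fixed points nor eigenvalues detect the phenomenon in Theorem~\ref{thm:lower}. All wirings give the E step the same equilibrium and a spectral gap bounded below independently of $L$.

Amplification along a chain of stable units is known as convective instability, or as string instability in control theory~\cite{swaroop}. Fujimoto and Kaneko~\cite{fujimoto} studied it in a model of chemical signalling. It is well known in fluid mechanics that weak feedback can turn such an amplifier into an oscillator~\cite{chomaz}. Our contribution is to show that it arises in the implementation of a contracting algorithm, and to determine exactly which wirings allow it. The proof of Theorem~\ref{thm:lower} uses the usual pseudo-eigenvectors of Toeplitz-like matrices~\cite{trefethen} and a bootstrap in the style of Guo and Strauss~\cite{guo}. Vassena~\cite{vassena} has used global Hopf bifurcation to find periodic solutions of mass-action systems, as we do in Theorem~\ref{thm:typical}.

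The uniform case of Theorem~\ref{thm:upper} adapts to continuous time the cone contraction argument behind classical forgetting~\cite{birkhoff,legland}. Proposition~\ref{prop:forward} rests on the principle that conditioning on correctly specified data is contractive on average. For relative entropy, this appears in~\cite{clark}.

\section{Discussion}

The choice of a leader has no effect on the positive equilibria of the Baum-Welch reaction network, but the resulting wiring can decide whether they are stable. Uniform wiring of the $\alpha$ and $\beta$ pools needs no new species and multiplies the number of their reactions by $n/2$. In return, the settling time and the separation of time scales needed for local stability are bounded independently of $L$. We do not claim global convergence of the full network with this wiring.

Our negative results have limits. The sets $U$ may be small, and we have not estimated how large $L$ must be. Theorem~\ref{thm:unstable} allows an exceptional set of rates, and we have not shown that the exact design values lie outside it. Its proof does show that only the rates of at most $2n+3$ pools need to be generic. We do not know whether the periodic solutions are attracting, or whether designs whose rates vary greatly with the position can avoid amplification.

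Finally, Proposition~\ref{prop:forward} works because $\bar\alpha_l$ is a posterior distribution, whereas $\bar\beta_l$ is only a normalized likelihood. Numerical algorithms can pass freely between such representations. In a reaction network, the representation also fixes the norm in which each pool relaxes. It may be useful to examine other chemical inference schemes from this point of view.

\appendix
\section{Proofs}

On a product of pools we use the maximum of the norms on the individual pools. We write $\spr$ for the spectral radius.

\subsection{Forgetting}\label{app:forget}

We begin with the bound $\err(t)\le Me^{-ct}\err(0)$.

\begin{proof}[of Theorem~\ref{thm:upper}]
\emph{Any wiring.} Write the right side of~\eqref{eq:pool} as $Q(m)x$, which is bilinear. The error $e=x-\bar x$ of an E pool satisfies
\[
\dot e=Q(\bar m)e+Q(m-\bar m)x .
\]
Here $Q(\bar m)$ generates a reversible Markov chain on a fixed connected graph, with rates in $[c,C]$. So $\|e^{tQ(\bar m)}\|\le Ce^{-2ct}$ on vectors of sum zero. Put $W=\sup_te^{ct}|e(t)|$. Variation of constants gives
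\begin{equation}\label{eq:step}
W\le C\err(0)+CW',
\end{equation}
where $W'$ is the largest such supremum among the E pools appearing in the target. The dependence between E pools is acyclic and has depth at most $L+1$. This gives $M=C^L$.

\emph{Uniform wiring, exact rates.} Write $k$ also for the common rate. An $\alpha$ or $\beta$ pool now satisfies $\dot x=k(m-|m|x)$, and $c\le m_h\le1$ in every state. Hence $x_h(1)\ge c$. The vector field is Lipschitz uniformly in $L$, so $\err(t)\le C\err(0)$ for $t\le1$. For the ratios $u_h=x_h/\bar x_h$ it follows that $\max u\le(1+\Gamma_1)\min u$ at time $1$ in all these pools, with $\Gamma_1=C\err(0)$.

Let $\Gamma(t)=\Gamma_1e^{-c_0(t-1)}$. We claim that, for a small constant $c_0$, the inequality $\max u\le(1+\Gamma)\min u$ holds for all $t\ge1$. We use induction along each pass. Put $z_h=m_h/\bar m_h$, so that
\[
\dot u=k(|\bar m|z-|m|u).
\]
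In the first pool of a pass, $z=\one$. In any later pool, $z=Pu'$, where $u'$ belongs to the preceding pool and $P$ is $P_l$ or $P_l^\alpha$. The entries of $P$ are at least some constant $\epsilon>0$. The induction hypothesis gives
\[
z_h-z_g\le(1-\epsilon)\Gamma\min u'\le(1-\epsilon)\Gamma z_g .
\]
In both cases, $D=u_h-(1+\Gamma)u_g$ satisfies
\[
\dot D\le-k|m|D+\Gamma\bigl(c_0u_g-k\epsilon|\bar m|z_g\bigr)=-k|m|D+\frac{\Gamma}{\bar x_g}(c_0x_g-k\epsilon m_g).
\]
For small $c_0$ the last term is nonpositive, so $D$ stays nonpositive. This proves the claim. Since $\sum_h\bar x_hu_h=1$, we get $|u_h-1|\le\Gamma$. One use of~\eqref{eq:step}, with $c\le c_0$, covers the $\gamma$ and $\xi$ pools.

\emph{Uniform wiring, small tolerance.} Choose $t_0$, independent of $L$, so that the exact system divides the error by $4$ in time $t_0$. The net flux through each petal vanishes at equilibrium. A realization therefore changes the vector field by at most $C\eta\err$. By Gronwall's inequality, for small $\eta$ it still halves the error in time $t_0$. Iterating completes the proof.\qed
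\end{proof}

\begin{proof}[of Proposition~\ref{prop:forward}]
Condition on $v_1,\dots,v_{l-1}$. This fixes $\bar\alpha_{l-1}$, $a_{l-1}$ and $r=P_l^\alpha a_{l-1}$. We have $\Var_{\bar\alpha_l}(a_l)\le\Var_{\bar\alpha_l}(r)$. Since the word is drawn from the model, the conditional mean of $\bar\alpha_l$ is $\bar\alpha_{l-1}\theta$. Variance is concave in the measure, so the conditional mean of $\Var_{\bar\alpha_l}(r)$ is at most $\Var_{\bar\alpha_{l-1}\theta}(r)$.

Now take $a_{l-1}$ to be centred. Draw $g\sim\bar\alpha_{l-1}$ and $h\sim\theta_{g\,\cdot}$, so that $r_h=\mathbb E[a_{l-1,g}\mid h]$. The transition can be generated with an independent coin which, with probability $n\delta$, makes $h$ uniform and independent of $g$. Conditioning on the coin as well, Jensen's inequality gives $\mathbb E|r_h|^2\le(1-n\delta)\,\mathbb E|a_{l-1,g}|^2$. Take expectations and iterate.\qed
\end{proof}

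\subsection{Amplification}\label{app:amplify}

We prove Theorem~\ref{thm:lower} after three lemmas. Let $\zeta=e^{2\pi\mathrm i/3}$. Take a surjective colouring $\chi:H\to\mathbb Z_3$ and, for each colour $j$, a probability vector $\mu_j$ supported on that colour. Define
\[
R_{hg}=\mu_{\chi(h)+1}(g),\qquad f_h=\zeta^{\chi(h)},\qquad\varphi=\tfrac13\sum_j\zeta^{-j}\mu_j .
\]
The stochastic matrix $R$ has rank three. On $X$ it has the simple eigenvalues $\zeta,\bar\zeta$, and its other eigenvalues are zero. Moreover $Rf=\zeta f$, $\varphi R=\zeta\varphi$, $\varphi\one=0$ and $\varphi f=1$.

\begin{lemma}\label{lem:first}
Let $K$ be as in~\eqref{eq:lin}, and suppose that $d=\varphi K^{-1}f$ is not real. Then there is $s_1$ with $\Re s_1>0$ such that, for every stochastic $P$ close enough to $R$, the operator $Z(s_1)P$ on $X$ has one simple eigenvalue outside the unit circle and all the others inside.
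\end{lemma}
\begin{proof}
We have $Z(s)=I-sK^{-1}+O(s^2)$, and $K$ is real. The two simple eigenvalues of $R$ therefore continue to eigenvalues $\zeta(1-sd)+O(s^2)$ and $\bar\zeta(1-s\bar d)+O(s^2)$ of $Z(s)R$. At $s=\mathrm i\omega$ their moduli are $1\pm\omega\Im d+O(\omega^2)$. The other eigenvalues tend to zero with $\omega$. So the required configuration holds for small $\omega\ne0$, and it persists under small changes of $s$ and $R$.\qed
\end{proof}

\begin{lemma}\label{lem:colour}
If $n\ge4$ and $k$ is not uniform, then an amplifying matrix exists. If $k$ is a flower with equal rates and $n\ge6$, there is a matrix all of whose relabellings are amplifying.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:first}, it suffices to find $\chi,\mu_j$ with $\Im d\ne0$ for $K=K^\circ$, and then take a positive $\theta^\circ$ near $R$. Suppose that $d$ is always real. Let $D$ be the pseudoinverse of the real symmetric matrix $K^\circ$. Choose distinct states $h_0,h_1,h_2$, give $h_j$ the colour $j$, and let $\mu_j$ be the point mass at $h_j$. Then
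\[
3d=\sum_g\zeta^{\chi(g)}z_g,\qquad z_g=\sum_j\zeta^{-j}D_{h_jg}.
\]
The colour of any fourth state $g$ is free. So the three numbers $\Im(\zeta^jz_g)$ are equal. They sum to zero, hence $z_g=0$. As $D$ is real, this means $D_{h_0g}=D_{h_1g}=D_{h_2g}$. The four states were arbitrary and $D$ is symmetric, so all off-diagonal entries of $D$ are equal. Since $D\one=0$, the matrix $D$ is a multiple of $I-\one\one^{\mathsf T}/n$. Then so is $K^\circ$, and $k$ is uniform. This is a contradiction.

For the star with unit rates and leader $h^*$, the Laplacian acts on $X$ by $f\mapsto f+n(f_{h^*}-f_{\rm av})\one_{h^*}$, where $f_{\rm av}$ is the average of $f$. Its inverse is $f\mapsto f-(f_{h^*}-f_{\rm av})\one_{h^*}$. Let the colour classes have sizes $n_0,n_1,n_2$, with the leader in class $0$, and take each $\mu_j$ uniform on its class. Up to a positive factor,
\[
\Im d=\frac{\Im f_{\rm av}}{3n_0}=\frac{\sqrt3\,(n_1-n_2)}{6nn_0}.
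\]
For $n\ge6$, use classes of the distinct sizes $1,2,n-3$. Then $\Im d\ne0$ whichever state is the leader. There are finitely many relabellings, so one positive matrix near $R$ serves for all of them.\qed
\end{proof}

\begin{lemma}\label{lem:product}
Let $T$ be an operator on $X$ with $\spr T>1$. There are $\rho>1$ and a neighbourhood $\mathcal N$ of $T$ such that every product $\Pi$ of $j$ operators from $\mathcal N$ has $\spr\Pi\ge\rho^j$. If all eigenvalues of $T$ but one, counted with multiplicity, have modulus less than $1$, we can also arrange that $|\tr\Pi|\ge\rho^j-n$.
\end{lemma}
\begin{proof}
Split $X=X_+\oplus X_-$ into the spectral subspace of the eigenvalues of largest modulus and that of the others. Choose an inner product making them orthogonal, with $|Tx|\ge\rho_+|x|$ on $X_+$ and $|Tx|\le\rho_-|x|$ on $X_-$, where $\rho_+>\max(1,\rho_-)$. Take $\rho$ strictly between $\max(1,\rho_-)$ and $\rho_+$. Every operator near $T$ preserves the cone $|x_-|\le|x_+|$, and on this cone it multiplies $|x_+|$ by at least $\rho$. Applying this to the powers of $\Pi$ gives $\spr\Pi\ge\rho^j$.

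In the second case we may take $\rho_+=\spr T$, $\rho_-<1$ and $\rho>\rho_+\rho_-$. The exterior square of any operator near $T$ then has norm at most $\rho$. So the two largest eigenvalues of $\Pi$ satisfy $|\lambda_1\lambda_2|\le\rho^j\le|\lambda_1|$. All eigenvalues other than $\lambda_1$ therefore have modulus at most $1$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
\emph{Step 1: the positions are close to a reference pair $(K^\circ,P^\circ)$.} In case (a), an amplifying matrix exists by Lemma~\ref{lem:colour}. Put $P^\circ=\theta^\circ$. Let $\operatorname{osc}$ denote maximum minus minimum. By Birkhoff's theorem~\cite{birkhoff}, matrices near $\theta^\circ$ contract Hilbert's projective metric by a common factor $\tau<1$. Since $\theta\one=\one$,
\[
\operatorname{osc}\log\bar\beta_l\le\tau\bigl(\operatorname{osc}\log\bar\beta_{l+1}+\operatorname{osc}\log\psi_{\cdot\,v_{l+1}}\bigr),\qquad\operatorname{osc}\log\bar\beta_L=0 .
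\]
By shrinking $U$ and $\eta$, we can therefore make every $(K_l,P_l)$ as close to $(K^\circ,P^\circ)$ as we wish, uniformly in the word.

In case (b), identify $H$ with $\mathbb Z_3$ and let $\chi$ be the identity. Let $K^\circ$ now be the operator~\eqref{eq:lin} for a target $\epsilon p$, where $p$ is a positive probability vector and $\epsilon=\frac12\min_hp_h$. In the basis $f,\bar f$ of $X$, its diagonal entries are $z=\varphi K^\circ f$ and $\bar z$. Thus $d=\bar z/\det K^\circ$, and
\[
\Im z=\frac{\sqrt3\,\epsilon}{6}\sum_gp_g\,(k_{g,g+1}-k_{g-1,g}).
\]
Since $k$ is not uniform, we can choose $p$ to make this nonzero. Take a positive $\theta$ near $R$ and set $\psi_{gw}=\epsilon(\theta^{-1}p)_g/p_g\in(0,1)$. Complete $\psi$ to a positive stochastic matrix. Then $p$ is the Perron vector of $\theta\operatorname{diag}(\psi_{\cdot w})$, with eigenvalue $\epsilon$. On the constant word, $\bar\beta_l\to p$ as $L-l\to\infty$. Hence $P_l$ tends to $P^\circ_{hg}=\theta_{hg}\psi_{gw}p_g/(\epsilon p_h)$, which is close to $R$, and Lemma~\ref{lem:first} applies. We start a bounded number of final positions at equilibrium, where they remain.

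In both cases we have a chain of $N\ge L-C$ pools, all as close as we wish to a reference pair. Its transfer operator $T^\circ(s)=(s+K^\circ)^{-1}K^\circ P^\circ$ has spectral radius greater than $1$ somewhere in the right half-plane. The exact equations of the chain are
\[
\dot b=Ab+\mathcal Q(b),\qquad\|\mathcal Q(b)\|\le C\|b\|^2,
\]
where $A$ is given by~\eqref{eq:chain} with $b_{N+1}=0$. Let $A^\circ$ be the same operator for the reference pair.

\emph{Step 2: an upper bound on growth.} Let
\[
\sigma=\sup\{\Re s:\ \Re s>0,\ \spr T^\circ(s)>1\}.
\]
It is positive, and it is finite because $T^\circ(s)\to0$ at infinity. The spectral radius of a holomorphic matrix function is subharmonic~\cite{vesentini}. By the maximum principle, $\spr T^\circ(s)<1$ for $\Re s>\sigma$. With the shift $(Sb)_l=b_{l+1}$ we have
\[
(s-A^\circ)^{-1}=\sum_{j\ge0}T^\circ(s)^jS^j(s+K^\circ)^{-1}.
\]
This is bounded uniformly in $N$ on compact subsets of $\Re s>\sigma$. Also $\|A^\circ\|\le C$. Integrating $e^{st}(s-A^\circ)^{-1}$ around the boundary of $\{|s|\le C',\ \Re s\le1.1\sigma\}$, for a large constant $C'$, gives $\|e^{tA^\circ}\|\le Ce^{1.1\sigma t}$. If $\|A-A^\circ\|$ is small enough, Gronwall's inequality yields
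\begin{equation}\label{eq:semigroup}
\|e^{tA}\|\le Ce^{1.2\sigma t}.
\end{equation}

\emph{Step 3: an approximate growing solution.} Choose $s_0$ with $\sigma_0=\Re s_0>0.9\sigma$ and $\spr T^\circ(s_0)>1$. Apply Lemma~\ref{lem:product} to $T^\circ(s_0)$. By Step 1 we may assume that every $T_l(s_0)$ lies in $\mathcal N$. Let $z_{N+1}$ be a leading eigenvector of $T_1(s_0)\cdots T_N(s_0)$, and put $z_l=T_l(s_0)z_{l+1}$. Then $|z_1|\ge\rho^N|z_{N+1}|$. Multiply by a complex number so that $z=(z_1,\dots,z_N)$ has $\|z\|=1$ and $\|\Re z\|\ge1/2$. Only the last block of $(A-s_0)z$ is nonzero, so $\|(A-s_0)z\|\le C\rho^{-N}$.

For a small constant $\varepsilon_0$, set
\[
t_*=\frac{N\log\rho}{2\sigma_0},\qquad\phi(t)=\varepsilon_0e^{\sigma_0(t-t_*)},\qquad\tilde b(t)=\varepsilon_0\Re\bigl(e^{s_0(t-t_*)}z\bigr).
\]
For large $N$ we have $\rho^{-N}\le\varepsilon_0\rho^{-N/2}=\phi(0)$. Hence $\|\tilde b\|\le\phi$ and $\|\dot{\tilde b}-A\tilde b\|\le C\phi^2$.

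\emph{Step 4: the true solution.} Start at $b(0)=\tilde b(0)$, with all other pools at equilibrium. As long as $\|b\|\le2\phi$, inequality~\eqref{eq:semigroup} and $2\sigma_0>1.2\sigma$ give
\[
\|b(t)-\tilde b(t)\|\le C\int_0^te^{1.2\sigma(t-t')}\phi(t')^2\,dt'\le C_1\phi(t)^2,
\]
with $C_1$ independent of $N$ and $\varepsilon_0$. Take $\varepsilon_0\le1/(4C_1)$. By continuity, the bound $\|b\|\le2\phi$ persists up to $t_*$, and $\|b(t_*)\|\ge\varepsilon_0/4$. Since $\|b(0)\|\le\varepsilon_0\rho^{-N/2}$ and $t_*\ge cL$, the theorem follows.\qed
\end{proof}

\subsection{Stability of the full network}\label{app:loop}

Linearize at a $\delta$-positive fixed point. Let $e$ collect the relative perturbations of the E pools, and $u$ those of the M pools. By~\eqref{eq:lin},
\[
\dot e=A_Ee+B_{\rm in}u,\qquad\dot u=K_M(B_{\rm out}e-u).
\]
Here $K_M$ is the direct sum of the operators $K$ of the M pools, and $\|K_M\|\le C\kappa L$. The operators $A_E$ and $B_{\rm in}$ have norm at most $C$. So does $B_{\rm out}$, because the relative change of an M target is a weighted average of relative changes of E species. The dimension of $u$ does not depend on $L$. Define
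\[
J(s)=B_{\rm out}(s-A_E)^{-1}B_{\rm in}.
\]

\begin{proof}[of Theorem~\ref{thm:stable}]
On centred representatives use the inner product $\langle u,u'\rangle=L^{-1}\sum_i\bar m_iu_i\overline{u_i'}$, where $i$ runs over all parameter species. Its norm is uniformly equivalent to the maximum norm, and $K_M$ is self-adjoint and positive definite for it.

When the E pools are at equilibrium, the M targets are $m_i=\vartheta_i\partial_i\ell$. Their relative derivative is $J(0)$. Differentiating in the direction $\vartheta u=(\vartheta_iu_i)_i$ and using regularity gives
\begin{equation}\label{eq:hessian}
\langle(I-J(0))u,u\rangle=-L^{-1}\nabla^2\ell(\vartheta u,\overline{\vartheta u})\ge c\|u\|^2 .
\end{equation}
Linearizing Theorem~\ref{thm:upper} gives $\|e^{tA_E}\|\le CMe^{-ct}$. Taking Laplace transforms, for $\Re s\ge0$ we obtain
\[
\|J(s)\|\le CM,\qquad\|J(s)-J(0)\|\le CM|s| .
\]

Suppose that the Jacobian has an eigenvalue $s$ with $\Re s\ge0$. It is not an eigenvalue of $A_E$, so there is $u\ne0$ with
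\begin{equation}\label{eq:eigen}
sK_M^{-1}u+(I-J(s))u=0 .
\end{equation}
This gives $|s|\le C\kappa LM$. It also gives $\Re\langle(I-J(s))u,u\rangle\le0$, so $\|J(s)-J(0)\|\ge c$ by~\eqref{eq:hessian}. Together these imply $c\le C\kappa LM^2$. The fixed point is therefore stable when $\kappa$ is below a small multiple of $1/(LM^2)$. Insert the two values of $M$ from Theorem~\ref{thm:upper}.\qed
\end{proof}

For instability, the difficulty is that the many feedback paths through the network could cancel. We use the polynomial dependence of the characteristic polynomial on the rates. This lets us switch petals off and isolate a single path.

\begin{proof}[of Theorem~\ref{thm:unstable}]
Let $\mathcal A$ be the Jacobian, and let $\Delta(s)$ be the product of $\det(s+K)$ over all pools. The matrix $A_E$ is block triangular with diagonal blocks $-K$. Taking a Schur complement, for $\Re s>0$ we get
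\begin{equation}\label{eq:F}
F(s):=\frac{\det(s-\mathcal A)}{\Delta(s)}=\det\bigl(I-Z_M(s)J(s)\bigr),\qquad Z_M(s)=(s+K_M)^{-1}K_M .
\end{equation}
Let $s_1$ be as in the definition of an amplifying matrix. Let $\rho$ and $\mathcal N$ be given by the second part of Lemma~\ref{lem:product} for $T^\circ(s_1)$. By Step 1 of the proof of Theorem~\ref{thm:lower}, we may assume that all the $T_l(s_1)$ lie in a fixed compact subset of the interior of $\mathcal N$.

\emph{Step 1: if the fixed point is not unstable, then $|F(s_1)|\le\exp(CL^\nu)$ for a constant $\nu<1$.} In this case $F$ is a ratio of two polynomials of degree $O(L)$ with no zeros in $\Re s>0$. So $|F'/F|\le CL/\Re s$ there. We also have $\|Z_M(s)\|\le C$, and $\|J(s)\|\le C/|s|$ for large $|s|$. Hence there are a constant $C_2>\Re s_1$ and a holomorphic branch of $\log F$ on the right half-plane with $|\log F|\le1$ for $\Re s\ge C_2$. Integrating $F'/F$ horizontally gives $|\log F|\le CL$ on the strip $\frac12\Re s_1\le\Re s\le C_2$. Hadamard's three-lines theorem now gives $|\log F(s_1)|\le(CL)^\nu$, with
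\[
\nu=\frac{C_2-\Re s_1}{C_2-\frac12\Re s_1}<1.
\]

\emph{Step 2: for suitably altered rates, $|F(s_1)|$ is exponentially large.} Let $w$ be a most frequent symbol of the word, and let $p$ and $q$ be its first and last positions. Then $q-p\ge L/|V|-1$. Call the following pools \emph{special}: the M pools, $\gamma_p$, $\beta_{q-1}$, and $\beta_q$ if $q<L$. Fix the factors of all other petals arbitrarily within the tolerance. Let $y$ be the vector of factors of the petals of the special pools. Its dimension is bounded.

We let $y$ range over a cube with sides $[0,Y]$, where the constant $Y\ge2$ is chosen below. Our state remains an equilibrium for all such $y$, because every petal is balanced. Formula~\eqref{eq:F} also remains valid. All transfer operators below are evaluated at $s_1$.

Fix $h\in H$ and a petal $\{w,w'\}$ of the pool $\psi_h$. Give this petal the factor $1$, so that its rate $k'$ lies in $[c\kappa,C\kappa]$. Give the factor $0$ to every other petal of the M pools, and to all petals of $\beta_q$. Writing $\bar m$ for the target of $\psi_h$, we now have
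\[
K_Mr=k'(r_w-r_{w'})\,u,\qquad u=\bar m_{w'}\one_w-\bar m_w\one_{w'} .
\]
The vector $u$ is centred and supported in the pool $\psi_h$. Since $K_M$ has rank one,
\begin{equation}\label{eq:rankone}
F(s_1)=1-\frac{k'\bigl((Ju)_w-(Ju)_{w'}\bigr)}{s_1+k'(\bar m_w+\bar m_{w'})}.
\end{equation}
Let $a_l$ and $b_l$ be the responses of $\alpha_l$ and $\beta_l$ to the input $u$. From the table of targets,
\[
b_l=T_l(b_{l+1}+u_{v_{l+1}}\one_h),\qquad
(Ju)_{w''}=\frac1{\bar m_{w''}}\sum_{l:v_l=w''}\bar\gamma_{lh}\,\bigl[Z^\gamma_l(a_l+b_l)\bigr]_h
\]
for each symbol $w''$, and $b_q=0$.

Consider four settings: the factors of $\beta_{q-1}$ are all $1$ or all $0$, and the factors of $\gamma_p$ are all $Y$ or all $0$. Switching on $\beta_{q-1}$ leaves $a_p$ unchanged and adds $\bar m_{w'}T_p\cdots T_{q-1}\one_h$ to $b_p$. Switching on $\gamma_p$ affects only the term $l=p$ of the sum. So the alternating sum of~\eqref{eq:rankone} over the four settings is
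\begin{equation}\label{eq:mixed}
-\frac{k'}{s_1+k'(\bar m_w+\bar m_{w'})}\cdot\frac{\bar m_{w'}}{\bar m_w}\,\bar\gamma_{ph}\,[\Pi\one_h]_h,
\qquad\Pi=Z^\gamma_pT_p\cdots T_{q-1}.
\end{equation}
As $Y\to\infty$, $Z_p^\gamma\to I$ uniformly. Choose $Y$ so that $Z_p^\gamma T_p\in\mathcal N$. Lemma~\ref{lem:product} then gives $|\tr\Pi|\ge\rho^{q-p}-n$.

The operator $\Pi$ does not depend on $h$. Since $[\,\cdot\,]$ is a linear section of the projection $\mathbb C^H\to X$, we have $\sum_h[\Pi\one_h]_h=\tr\Pi$. Choose $h$ to make $|[\Pi\one_h]_h|$ largest. The remaining factor in~\eqref{eq:mixed} has modulus at least $c\kappa/L$. For large $L$, one of the four settings therefore has
\[
|F(s_1)|\ge c\kappa L^{-1}\rho^{L/|V|}.
\]

\emph{Step 3: from one setting to almost all.} Let $G(y)$ be $\det(s_1-\mathcal A)$ at the factors $y$, divided by the value of $\Delta(s_1)$ at $y=\one$. The factors $y$ enter $\mathcal A$ linearly, and only in the rows of the special pools. So $G$ is a polynomial whose degree is at most a constant $d_0$. The ratio $G/F(s_1)$ involves a bounded number of terms $s_1+\lambda$ with $0\le\lambda\le CL$. Its modulus therefore lies between $L^{-C}$ and $L^C$ on the whole cube. By Step 2,
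\[
\sup|G|\ge\kappa L^{-C}\rho^{L/|V|}.
\]
By Step 1, $|G(y)|\le L^C\exp(CL^\nu)$ at every $y$ within the tolerance for which the fixed point is not unstable.

The multivariate Remez inequality~\cite{brudnyi} implies that, for polynomials of degree at most $d_0$ on a fixed cube,
\[
\operatorname{vol}\{|G|\le t\sup|G|\}\le Ct^{1/d_0}.
\]
(For complex $G$, apply it to the larger of the real and imaginary parts.) Among the $y$ within the tolerance, the fraction for which the fixed point is not unstable is thus at most
\[
C\bigl(\kappa^{-1}L^Ce^{CL^\nu}\rho^{-L/|V|}\bigr)^{1/d_0}.
\]
For small $c$, large $L$ and $\kappa\ge e^{-cL}$, this is at most $e^{-cL}$. Integrating over the remaining factors completes the proof.\qed
\end{proof}

\subsection{Typical words}\label{app:typical}

We use three published results.
\begin{enumerate}
\item[(R1)] \emph{Likelihood asymptotics} (\cite{baumpetrie}; \cite[Chapter~12]{cmr}). Let the word be drawn from a parameter $\vartheta^0$ with all entries greater than $\delta$. In probability, the MLEs approach the set of parameters that have the same stationary law of observations as $\vartheta^0$. The Fisher information $\mathcal I_L$ of $L$ stationary observations satisfies $\mathcal I_L/L\to\mathcal I$ for some matrix $\mathcal I$. Moreover $-\nabla^2\ell/L\to\mathcal I$ in probability, uniformly on any sequence of balls shrinking to $\vartheta^0$.
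\item[(R2)] \emph{Identifiability}~\cite{gcr}. If $\theta$ is positive and invertible and $\psi$ has rank $n$, then the stationary law of three consecutive symbols determines $(\theta,\psi)$ among $n$-state HMMs, up to relabelling.
\item[(R3)] \emph{Hopf bifurcation}~\cite{cmy}. Let a smooth family of vector fields, indexed by a compact interval, have a common equilibrium. Suppose that its Jacobian is always invertible, and has imaginary eigenvalues at only finitely many parameter values, all interior. If the equilibrium is stable at one end and unstable at the other, then every neighbourhood of it contains a nonconstant periodic orbit for some parameter value.
\end{enumerate}

\begin{proof}[of Theorem~\ref{thm:typical}]
Take an amplifying matrix from Lemma~\ref{lem:colour}, and take $U,\eta$ from Theorem~\ref{thm:unstable}. Choose $\delta$ smaller than every entry of every parameter in the closure of $U$.

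Since $|V|\ge n$, almost every parameter satisfies the hypothesis of (R2). The map from parameters to three-symbol laws is analytic, and by (R2) it has finite fibres on an open dense set. By the constant rank theorem, its derivative is injective almost everywhere. Let $\vartheta^0\in U$ satisfy both conditions.

For any direction $z\ne0$, some three-symbol pattern has a stationary probability whose derivative $p'$ along $z$ is nonzero. The number of occurrences of this pattern has variance $O(L)$, because the hidden chain mixes geometrically. The Cram\'er--Rao inequality gives $((L-2)p')^2\le CL\,z^{\mathsf T}\mathcal I_Lz$. Hence $\mathcal I$ is positive definite.

By (R1) and (R2), with probability tending to $1$, every MLE has a relabelling in a shrinking ball around $\vartheta^0$ on which $-\nabla^2\ell\succeq\iota L\,I$, for a fixed $\iota>0$. By strict concavity this ball contains exactly one MLE $\hat\vartheta$. It lies in $U$, and it is an interior critical point, hence an $\iota$-regular fixed point. All other MLEs are its relabellings. Parts (a) and (b) now follow from Theorems~\ref{thm:stable} and~\ref{thm:unstable}.

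For (c), fix a realization in which $\hat\vartheta$ is unstable at some speed, and vary $\kappa$. The equilibrium does not move. By~\eqref{eq:hessian} and~\eqref{eq:eigen}, zero is never an eigenvalue for $\kappa>0$. The product $\prod_{i,j}(\lambda_i+\lambda_j)$ over the eigenvalues of $\mathcal A$ is a polynomial in $\kappa$. It is nonzero for small $\kappa>0$ by (a). So imaginary eigenvalues occur at only finitely many speeds. Instability is an open condition, so we can choose an interval of speeds to which (R3) applies. Periodic orbits close to the equilibrium have all pools positive.

For the last assertion, use the second part of Lemma~\ref{lem:colour}. Shrink $U$ and $\eta$ until Theorem~\ref{thm:unstable} applies to every relabelling of $U$. A union bound over the $n!$ MLEs, with a smaller $c$, gives (b) for all of them at once. By the centre-stable manifold theorem~\cite{shub}, a solution that converges to an unstable equilibrium eventually lies in a fixed manifold of positive codimension. The preimages of this manifold under the flow at integer times form a null set.\qed
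\end{proof}

\end{document}
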